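# Limits on Improving Dissimilarities by Pre-smoothing Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

James–Stein shrinkage of the difference between two noisy curves is known to improve the estimate of their squared distance. The resulting dissimilarities, however, need not be the squared distances among any set of curves. We ask how much improvement is possible when they must be. We consider $N\ge3$ arbitrary signal curves, observed at $n$ points with Gaussian noise of known common covariance. The criterion is the reduction in mean squared error that can be guaranteed for every pair, whatever the signals.

No smoother applied to one curve at a time dominates the observed dissimilarities. For independent errors of constant variance, smoothing the curves jointly can guarantee a positive reduction if and only if $N\le n+1$. If $n\to\infty$ and $N/n\to\gamma$, the best guarantee is asymptotically the fraction $(1-\gamma^2)_+$ of what is possible without a geometric constraint. If only each set of $q\ge3$ objects must be Euclidean, the fraction tends to one if and only if $q\log(eN/q)=o(n)$. For the triangle inequality this condition is $\log N=o(n)$. For Ornstein–Uhlenbeck errors on a fixed interval, the fraction attainable by pre-smoothing is $O(1/N)$, however densely the curves are sampled.

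KEY WORDS: Dissimilarity measures; Domination; Euclidean distance matrix; Multidimensional scaling; Smoothing; Stein estimation; Triangle inequality.

## 1 Introduction

Many methods for functional data see the curves only through their pairwise dissimilarities, and some rely on the geometry of those numbers. Classical scaling and Ward's clustering treat them as squared Euclidean distances, and fast neighbor searches use the triangle inequality. Noise inflates the observed dissimilarities, and a common remedy is to smooth the curves first.

Hitchcock, Casella and Booth (2006) gave this remedy a decision-theoretic basis. Let $\hat\theta$ be the difference of two curves observed at $n$ points, and let $S$ be a projection smoother of rank $k$. They estimate the squared distance between the signals by the squared length of

$$
S\hat\theta+\Big(1-\frac{a}{\|\hat\theta-S\hat\theta\|^2}\Big)(\hat\theta-S\hat\theta). \tag{1}
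$$

For independent normal errors, $n-k>4$ and suitable $a>0$, they show that its risk is below that of $\|\hat\theta\|^2$, by a margin that does not depend on the signals.

The rule (1) is nonlinear, and it acts on differences rather than on curves. A small example shows why this matters. Suppose three observed curves are $0$, $x$ and $2x$, where $Sx=0$ and $\|x\|^2=a$. The estimated dissimilarities are

$$
\tilde d_{12}=0,\qquad \tilde d_{23}=0,\qquad \tilde d_{13}=9a/4 .
$$

No three curves have these squared distances. We therefore ask whether a similar guarantee can be obtained by actually smoothing the curves, and how large it can be.

The answer depends on the number $N$ of curves, which plays no part in the analysis of (1). Throughout, the noise is Gaussian with known covariance and the signals are unrestricted. We first show that the defect in the example cannot be repaired pair by pair. A rule that uses only the two curves concerned, obeys the triangle inequality, and is never worse than the observed dissimilarity must equal the observed dissimilarity (Theorem 1).

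Joint smoothing can do better. With independent errors, scaled so that differences have unit variance, the best guaranteed reduction in risk is about $n^2$ when geometry is ignored. For a pre-smoother it is asymptotic to $n^2-N^2$, provided $(n-N)/\log N\to\infty$ (Theorem 2), and it is exactly zero once $N\ge n+2$. The triangle inequality alone is asymptotically free precisely when $\log N=o(n)$ (Theorem 3). For dependent errors we give an upper bound in terms of the eigenvalues of the covariance (Theorem 4).

For a single pair, the problem is that of estimating a noncentrality parameter (Saxena and Alam 1982). Changing all squared dissimilarities by a constant to obtain a Euclidean matrix goes back at least to Lingoes (1971). The closest constrained estimator is that of Zhang, Wahba and Yuan (2016), who subtract a constant and project onto the Euclidean distance matrices. They bound its Frobenius error when independent errors are added to the entries. For configurations with low-dimensional structure, Peterfreund and Gavish (2021) derive optimal spectral shrinkage, Vishwanath and Arias-Castro (2025) give minimax rates for classical scaling, and Li, Kluger and Landa (2025) recover distances under heterogeneous noise. Zeng, Zhang, Chen and Sun (2026) review the area. To our knowledge, the effect of a geometric constraint on pair-by-pair domination has not been studied.

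Section 2 sets out the model and the criterion. Section 3 contains the argument behind all the negative results. Sections 4 and 5 treat independent and dependent errors, and Section 6 discusses the scope of the results. Three technical calculations are deferred to appendices.

## 2 A Criterion for Dissimilarity Matrices

We observe $N\ge3$ independent curves at distinct points $t_1,\dots,t_n$ of $[0,T]$:

$$
y_i=\mu_i+\epsilon_i,\qquad \epsilon_i\sim N(0,\Sigma/2),\qquad i=1,\dots,N .
$$

The matrix $\Sigma$ is known and positive definite, and $\mu=(\mu_1,\dots,\mu_N)$ is arbitrary. Put $\theta_{ij}=\mu_i-\mu_j$ and $\hat\theta_{ij}=y_i-y_j\sim N(\theta_{ij},\Sigma)$. Omitting the quadrature factor $T/n$, the true and observed dissimilarities are $d_{ij}=\|\theta_{ij}\|^2$ and $\hat d_{ij}=\|\hat\theta_{ij}\|^2$. The latter has risk

$$
E(\hat d_{ij}-d_{ij})^2=4\theta_{ij}'\Sigma\theta_{ij}+R_0,\qquad R_0=(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2 . \tag{2}
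$$

An estimator $\tilde D=(\tilde d_{ij})$ is a measurable symmetric matrix with zero diagonal. Its risk differences and its *guaranteed gain* are

$$
\Delta_{ij}(\mu)=E(\tilde d_{ij}-d_{ij})^2-E(\hat d_{ij}-d_{ij})^2,\qquad
G(\tilde D)=-\sup_\mu\max_{i<j}\Delta_{ij}(\mu).
$$

The result quoted in Section 1 says that (1) has positive guaranteed gain.

Call $\tilde D$ *$q$-Euclidean* if, for all data, its restriction to any $q$ indices is the matrix of squared distances among $q$ points of a Euclidean space. A *contrast* is a vector $\alpha\in\mathbb R^N$ whose entries sum to zero. By Schoenberg (1935), $\tilde D$ is $q$-Euclidean if and only if

$$
-\sum_{i,j}\alpha_i\alpha_j\tilde d_{ij}\ge0\quad\text{for every contrast with at most $q$ nonzero entries.} \tag{3}
$$

Let $G_q$ be the supremum of $G(\tilde D)$ over $q$-Euclidean estimators. The observed matrix is one of them, so $G_q\ge0$. Three values of $q$ are of particular interest.

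* For $q=2$, the entries need only be nonnegative. The estimator $(\hat d_{ij}-\operatorname{tr}\Sigma)_+$ gives $G_2\ge(\operatorname{tr}\Sigma)^2$, and (2) at $\theta_{ij}=0$ gives $G_2\le R_0$.
* For $q=3$, the numbers $\tilde d_{ij}^{1/2}$ must also obey the triangle inequality.
* The case $q=N$ contains every *pre-smoother*, that is, every estimator $\tilde d_{ij}=\|\hat\mu_i-\hat\mu_j\|^2$, where each $\hat\mu_i\in\mathbb R^n$ may depend on all the data. When $N\le n+1$, every $N$-Euclidean estimator has this form.

## 3 The Constraint Imposed by Distant Curves

Our first lemma says that an estimator with bounded excess risk must nearly reproduce large dissimilarities. Its proof, in Appendix A, adapts the admissibility argument of Blyth (1951).

**Lemma 1** *If $G(\tilde D)>-\infty$, then $E(\tilde d_{ij}-\hat d_{ij})^2/d_{ij}\to0$ as $d_{ij}\to\infty$, uniformly in $\mu$.*

Geometry transfers this rigidity to small dissimilarities. The distances from $y_1$ and $y_2$ to a remote curve determine one coordinate of $y_1-y_2$, noise included.

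**Lemma 2** *Let $3\le q\le N$, and let $v_3,\dots,v_N$ be unit vectors. Let $V(x)$ be the largest squared length of a projection of $x$ onto a subspace spanned by at most $q-2$ of them. Set $\mu_1=\mu_2=0$ and $\mu_k=Lv_k$ for $k\ge3$, with the same noise for all $L$. If $\tilde D$ is $q$-Euclidean and $G(\tilde D)>-\infty$, then*

$$
\{V(\hat\theta_{12})-\tilde d_{12}\}_+\to0\quad\text{in probability as }L\to\infty. \tag{4}
$$

*Consequently, with $X\sim N(0,\Sigma)$,*

$$
G_q\le R_0-E\,V(X)^2. \tag{5}
$$

*Proof of Lemma 2:* All limits are in probability. By (2) and the bound on the excess risk, $\tilde d_{12}$ is bounded in probability, $\tilde d_{2k}/L^2\to1$, and $\tilde d_{kl}/L^2\to\|v_k-v_l\|^2$ for $k,l\ge3$. By Lemma 1,

$$
\frac{\tilde d_{2k}-\tilde d_{1k}}{2L}
=\frac{\|y_2\|^2-\|y_1\|^2+2y_k'\hat\theta_{12}}{2L}+o_P(1)\to v_k'\hat\theta_{12}.
$$

Fix a set $A$ of at most $q-2$ indices for which the $v_k$ are linearly independent. Represent $\{1,2\}\cup A$ by Euclidean points $x_i$. For $k,l\in A$,

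$$
\begin{aligned}
\Gamma_{kl}&=\frac{(x_k-x_2)'(x_l-x_2)}{L^2}=\frac{\tilde d_{2k}+\tilde d_{2l}-\tilde d_{kl}}{2L^2}\to v_k'v_l,\\
b_k&=\frac{(x_1-x_2)'(x_k-x_2)}{L}=\frac{\tilde d_{12}+\tilde d_{2k}-\tilde d_{1k}}{2L}\to v_k'\hat\theta_{12}.
\end{aligned}
$$

With probability tending to one, $\Gamma$ is invertible. Projecting $x_1-x_2$ onto the span of the $x_k-x_2$ then gives $\tilde d_{12}\ge b'\Gamma^{-1}b$. The right side converges to the squared length of the projection of $\hat\theta_{12}$ onto the span of $\{v_k:k\in A\}$. There are finitely many sets $A$, so (4) follows.

Since $d_{12}=0$, we have $G(\tilde D)\le R_0-E\tilde d_{12}^2$ for every $L$. By (4) and dominated convergence, $E\min\{\tilde d_{12},V(\hat\theta_{12})\}^2\to EV(X)^2$. This proves (5). □

**Theorem 1** *Suppose that $\tilde D$ is 3-Euclidean and that each $\tilde d_{ij}$ depends only on $(y_i,y_j)$. If $G(\tilde D)>-\infty$, then $\tilde d_{ij}\ge\hat d_{ij}$ almost everywhere, for every pair. If $G(\tilde D)\ge0$, then $\tilde d_{ij}=\hat d_{ij}$ almost everywhere.*

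*Proof of Theorem 1:* It suffices to treat the pair $(1,2)$. In Lemma 2, $\tilde d_{12}$ now does not depend on $L$, so $\tilde d_{12}\ge(v_3'\hat\theta_{12})^2$ almost surely. Letting $v_3$ range over a countable dense subset of the sphere gives $\tilde d_{12}\ge\hat d_{12}$ almost surely.

If $G(\tilde D)\ge0$, then also $E\tilde d_{12}^2\le E\hat d_{12}^2$ at $\mu_1=\mu_2=0$, which forces equality. Finally, the law of $(y_1,y_2)$ has the same null sets as Lebesgue measure. □

The theorem covers every curve-by-curve smoother $\hat\mu_i=g_i(y_i)$, including nonlinear smoothers and those that choose a bandwidth from the curve itself. If such a smoother shortens a distance on a set of positive measure, its excess risk is unbounded.

The restriction to two curves is essential. Let $Q=\sum_k\|y_k-\bar y\|^2$, and consider the Stein-type pre-smoother

$$
\hat\mu_i=\bar y+(1-a/Q)_+^{1/2}(y_i-\bar y),\qquad 0<a<\operatorname{tr}\Sigma .
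$$

Here $Q=\hat d_{ij}/2+U$, with $U\ge0$ independent of $\hat\theta_{ij}$. The amount subtracted from $\hat d_{ij}$ is $h=\hat d_{ij}\min(1,a/Q)$. It is at most $2a$ and, given $U$, is nondecreasing in $\hat d_{ij}$. Chebyshev's covariance inequality gives

$$
-\Delta_{ij}=2E\{h(\hat d_{ij}-d_{ij})\}-Eh^2\ge2(\operatorname{tr}\Sigma-a)Eh>0 .
$$

Thus joint smoothing can dominate for every $N$. What remains is to determine how large an improvement it can guarantee.

## 4 Case I: Independent Errors

In this section $\Sigma=I$, so that $n^2\le G_2\le R_0=n^2+2n$. For $\Sigma=\sigma^2I$, all gains are multiplied by $\sigma^4$. The letter $K$ denotes an absolute constant whose value may change from line to line.

Let $Z$ be the $N\times n$ matrix with rows $\sqrt2\,y_i'$. Its entries are independent normals of unit variance. For a given pair, let $u=(e_i-e_j)/\sqrt2$, where the $e_i$ are the coordinate vectors of $\mathbb R^N$. Then $Z'u=\hat\theta_{ij}$ and $\hat d_{ij}=u'ZZ'u$. For $s>0$ put

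$$
B_s=I+(s-1)uu'.
$$

Replacing $Z$ by $B_sZ$ multiplies $y_i-y_j$ by $s$, and fixes their midpoint and the other curves.

**Lemma 3** *Let $\tilde d_{ij}=\hat d_{ij}-h(Z)$, with $h$ bounded and measurable, and let $F(s)=E\,h(B_sZ)$. Then*

$$
-\Delta_{ij}\ge n^2-E(n-h)^2+4F'(1)-2\sqrt{2n\operatorname{var}(h)} . \tag{6}
$$

*Proof of Lemma 3:* Drop the subscripts and write $\varepsilon=\hat\theta-\theta$. The matrix $(I-uu')Z$ is independent of $\hat\theta$ and unaffected by $B_s$. Differentiating the density of $s\hat\theta$ at $s=1$ gives $F'(1)=E\{h(\hat\theta'\varepsilon-n)\}$. Also,

$$
\hat d-d=n+2(\hat\theta'\varepsilon-n)-(\|\varepsilon\|^2-n).
$$

Hence

$$
-\Delta=2E\{h(\hat d-d)\}-Eh^2=E(2nh-h^2)+4F'(1)-2\operatorname{cov}(h,\|\varepsilon\|^2).
$$

Now apply the Cauchy–Schwarz inequality, with $\operatorname{var}\|\varepsilon\|^2=2n$. □

It is not enough for $h$ to be close to $n$ with high probability. Since the variance of $\hat d_{ij}$ is unbounded in $\mu$, even a rare fluctuation of $h$ can make $F'(1)$ very negative. Both constructions below are designed to prevent this.

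We also use the following bound (Davidson and Szarek 2001, Theorem II.13). For an $a\times b$ matrix of independent standard normals with $a\le b$, and for $x>0$,

$$
P(s_{\min}<\sqrt b-\sqrt a-x)\le e^{-x^2/2},\qquad P(s_{\max}>\sqrt b+\sqrt a+x)\le e^{-x^2/2}, \tag{7}
$$

where $s_{\min}$ and $s_{\max}$ are the extreme singular values.

### 4.1 The Best Guarantee for a Pre-smoother

**Theorem 2** *Let $\Sigma=I$. If $N\ge n+2$, then $G_N=0$. If $3\le N\le n+1$, then*

$$
G_N\le(n+N)(n-N+2). \tag{8}
$$

*There is an absolute constant $K$ such that, for $3\le N<n$,*

$$
G_N\ge(n^2-N^2)\Big(1-K\sqrt{\frac{\log N}{n-N}}\Big). \tag{9}
$$

*In particular, $G_N\sim n^2-N^2$ whenever $(n-N)/\log N\to\infty$. If $n\to\infty$ and $N/n\to\gamma\in[0,\infty]$, then $G_N/G_2\to(1-\gamma^2)_+$.*

*Proof of Theorem 2:* For the upper bounds, let $k=\min(N-2,n)$ and take $k$ of the vectors in Lemma 2 to be orthonormal. Then $V(X)$ is at least a $\chi^2_k$ variable, so $G_N\le n(n+2)-k(k+2)$. This proves (8) and the assertion for $N\ge n+2$.

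For (9), put $m=n-N$ and $\kappa=\sqrt{m\log N}$. Since $G_N\ge0$, by enlarging $K$ we may assume that $m\ge\log N$ and $n\ge64$. In particular $\kappa\le m$.

We first define the estimator. Write $\preceq$ for the positive semidefinite order and $\|\cdot\|_{\max}$ for the largest absolute entry. For $W\succeq0$, let $H(W)$ solve the convex problem

$$
\delta(W)=\min\{\|H-mI\|_{\max}:0\preceq H\preceq W\}. \tag{10}
$$

Taking the solution of least Frobenius norm makes $H(W)$ unique and measurable. The matrix $H=0$ is feasible, so $\delta(W)\le m$.

To control $F'(1)$, we average this solution over random changes of basis, as in the smoothing device of Gårding (1947). Let $C=I+\Xi/n$, where $\Xi$ is an $N\times N$ standard normal matrix independent of the data. Define

$$
W_C=C^{-1}ZZ'(C^{-1})',\qquad \bar H=E\{C\,H(W_C)\,C'\mid Z\},\qquad \tilde d_{ij}=u'(ZZ'-\bar H)u .
$$

Since $H(W_C)\preceq W_C$, we have $\bar H\preceq ZZ'$. Thus $\tilde D$ is a pre-smoother. When $Z$ has full rank, the smoothed curves may be taken to be the rows of $2^{-1/2}(ZZ'-\bar H)^{1/2}(ZZ')^{-1/2}Z$.

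Fix a pair, and put

$$
g=\Xi'u\sim N(0,I_N),\qquad w=C'u=u+g/n,\qquad \phi(Z,C)=w'H(W_C)w .
$$

The amount subtracted from $\hat d_{ij}$ is $h=E(\phi\mid Z)$. As $0\le\phi\le2m\|w\|_1^2$, the function $h$ is bounded. Appendix B shows that, for every $\mu$,

$$
E(\phi-m)^2\le K\kappa^2 . \tag{11}
$$

The reason is that the noise orthogonal to all the signals supplies a feasible point of (10) close to $mI$. The estimator does not need to know that subspace.

Next we bound $F'(1)$. Let $C_s=B_s^{-1}C$. Then $C^{-1}B_sZ=C_s^{-1}Z$ and $C_s'u=w/s$, so

$$
\phi(B_sZ,C)=s^2\phi(Z,C_s),\qquad F(s)=s^2E\,\phi(Z,C_s).
$$

This moves the dependence on $s$ from the data to the auxiliary matrix. Passing from $C$ to $C_s$ divides $w$ by $s$ and fixes $(I-uu')C$, which is independent of $w$. Since $w\sim N(u,n^{-2}I_N)$, the logarithmic derivative of the density of $w/s$ at $s=1$ is

$$
\psi=N-n^2w'(w-u)=N-\|g\|^2-n\,u'g .
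$$

It has mean zero and variance $2N+n^2\le4n^2$. Differentiation under the integral is valid because $\phi\le2m\|w\|_1^2$. Therefore, by (11),

$$
F'(1)=2E\phi+E\{(\phi-m)\psi\}\ge-Kn\kappa .
$$

Jensen's inequality and (11) also give $E(h-m)^2\le K\kappa^2$. Hence $\operatorname{var}(h)\le K\kappa^2$ and

$$
E(n-h)^2\le(N+K\kappa)^2\le N^2+Kn\kappa .
$$

By (6), $-\Delta_{ij}(\mu)\ge n^2-N^2-Kn\kappa$ for every pair and every $\mu$. Since $n\kappa\le(n^2-N^2)\sqrt{(\log N)/m}$, this proves (9). The limits follow from these bounds and $G_2\sim n^2$. □

The averaging over $C$ need not be carried out in practice. Using a single draw of $C$ gives a randomized pre-smoother that requires one semidefinite program. Its risk is larger by $E\operatorname{var}(\phi\mid Z)\le K\kappa^2$, so it also attains (9).

### 4.2 Extension to Metric and Locally Euclidean Estimators

We now allow any $q$ between 3 and $N$. Two different quantities govern the answer: one decides whether any gain can be guaranteed, and the other whether nearly all of it can.

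**Theorem 3** *Let $\Sigma=I$ and $3\le q\le N$, and put $\omega=q\log(eN/q)/n$.*

*(a) $G_q>0$ if and only if $q\le n+1$.*

*(b) For an absolute constant $K$,*

$$
1-K\omega^{2/3}\le\frac{G_q}{n^2+2n}\le1-(1-e^{-\omega/15})^2. \tag{12}
$$

*Hence, as $n\to\infty$, $G_q/G_2\to1$ if and only if $\omega\to0$, and $G_q/G_2\to0$ if $\omega\to\infty$.*

With $q=N$, part (a) shows that a pre-smoother can guarantee a positive gain exactly when $N\le n+1$. With $q=3$, part (b) shows that the triangle inequality is asymptotically free exactly when $\log N=o(n)$.

*Proof of Theorem 3:* If $q\ge n+2$, include a basis of $\mathbb R^n$ among the vectors in Lemma 2. Then $V(X)=\|X\|^2$, so $G_q=0$. The upper bound in (12) follows from Lemma 2 with random directions, as shown in Appendix C. Both lower bounds come from the following construction.

Fix $c>0$ and an integer $J>q$. For a set $A$ of at least two indices, let

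$$
\Lambda(A)=\min\{\|Z'\alpha\|^2:\alpha\text{ is a unit contrast supported on }A\}.
$$

Call $A$ *thin* if $\Lambda(A)<c$. A superset of a thin set is thin. For $i\ne j$, let $\ell_{ij}$ be the size of the smallest thin set containing $i$ and $j$, truncated at $J$. If there is no such set, put $\ell_{ij}=J$. Define

$$
\tilde d_{ij}=\hat d_{ij}-h_{ij},\qquad h_{ij}=\frac cJ(\ell_{ij}-q)_+ .
$$

Thus $0\le h_{ij}\le\bar h$, where $\bar h=c(1-q/J)$. Measuring how far the data are from a failure, to obtain a slowly varying quantity, is an idea also used by Dwork and Lei (2009).

We check (3) on a set $A$ of size $q$. If $A$ is thin, then $h_{ij}=0$ for all pairs in $A$, and (3) holds. Suppose that $A$ is not thin. Adding two indices to a thin set leaves it thin, so any two of the $\ell_{ij}$ differ by at most 2. There is therefore $h_0\in[0,\bar h]$ with $|h_{ij}-h_0|\le c/J$ for all pairs. For a unit contrast $\alpha$ supported on $A$,

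$$
-\sum_{i\ne j}\alpha_i\alpha_jh_{ij}\le h_0+\frac cJ\|\alpha\|_1^2\le\bar h+\frac{cq}J=c\le\|Z'\alpha\|^2=-\sum_{i,j}\alpha_i\alpha_j\hat d_{ij}.
$$

Hence $\tilde D$ is $q$-Euclidean.

Next, suppose that $A$ contains $i$ and $j$. The matrix $B_s$ maps the contrasts supported on $A$ onto themselves. For the data $B_sZ$, the value of $\Lambda(A)$ is therefore

$$
\min_{\alpha\ne0}\frac{\|Z'\alpha\|^2}{\|B_s^{-1}\alpha\|^2}
=\min_{\alpha\ne0}\frac{\|Z'\alpha\|^2}{\|\alpha\|^2+(s^{-2}-1)(u'\alpha)^2},
$$

where the minima are over those contrasts. This is nondecreasing in $s$. So is $h_{ij}(B_sZ)$, and thus $F'(1)\ge0$.

Let $J_0=\min(J-1,N)$, and let $p$ be the supremum over $\mu$ of the probability that some set of size $J_0$ is thin. If no such set is thin, every $h_{ij}$ equals $\bar h$. Provided $c\le n$, (6) gives

$$
G_q\ge(1-p)(2n\bar h-\bar h^2)-2\bar h\sqrt{2np}. \tag{13}
$$

To bound $p$, fix a set $A$ of size $J_0$ and an orthonormal basis of the contrasts supported on it. Applying this basis to $Z$ gives a $(J_0-1)\times n$ matrix $Z_A$ of independent normals with unit variance, and $\Lambda(A)$ is the smallest eigenvalue of $Z_AZ_A'$.

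For (a), let $q\le n+1$ and take $J=q+1$, so that $J_0=q$. If $A$ is thin, some row of $Z_A$ is within $\sqrt{qc}$ of the span of the others. That span has dimension at most $q-2<n$. Conditioning on the other rows and projecting onto a unit vector orthogonal to them shows that, for a given row, this has probability at most $\sqrt{qc}$. Hence

$$
p\le\binom Nq q\sqrt{qc}.
$$

This tends to zero with $c$, so the right side of (13) is positive for small $c$.

For (b), we may assume that $\omega$ is smaller than a suitable absolute constant. Take

$$
J=\lceil q\omega^{-1/3}\rceil,\qquad b=J\log(eN/q),\qquad c=(\sqrt n-4\sqrt b)^2 .
$$

Then $\omega^{-1/3}\le J\le b\le2n\omega^{2/3}$. Project the rows of $Z_A$ onto an $(n-J)$-dimensional subspace orthogonal to their means. This cannot increase the smallest singular value, and it produces a standard normal matrix. Since

$$
\sqrt{n-J}-\sqrt{J_0-1}-2\sqrt b\ge\sqrt n-4\sqrt b,
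$$

(7) shows that $A$ is thin with probability at most $e^{-2b}$. As $q\le J_0\le J$, the number of sets is at most $(eN/J_0)^{J_0}\le e^b$. Thus $p\le e^{-b}\le\exp(-\omega^{-1/3})$. Moreover,

$$
0\le1-\bar h/n\le8\sqrt{b/n}+q/J\le13\,\omega^{1/3}.
$$

By (13),

$$
G_q/n^2\ge1-p-169\,\omega^{2/3}-2\sqrt{2p}\ge1-K\omega^{2/3}.
$$

Finally, $1/n\le\omega$, so replacing $n^2$ by $n^2+2n$ changes only the constant. □

## 5 Case II: Dependent Errors

With independent errors, enough measurement points make the geometric constraint negligible. This fails for a continuous noise process, whose variance is concentrated in a few directions. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$.

**Theorem 4** *Let $3\le q\le N$ and $k=\min(q-2,n)$. Then*

$$
G_q\le R_0-\Big(\sum_{l\le k}\lambda_l\Big)^2-2\sum_{l\le k}\lambda_l^2\le4\operatorname{tr}(\Sigma)\sum_{l>k}\lambda_l . \tag{14}
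$$

*If $\Sigma$ is proportional to the Ornstein–Uhlenbeck matrix with entries $\exp(-\beta|t_l-t_m|)$, $\beta>0$, then for every $n$ and every choice of measurement points in $[0,T]$,*

$$
\frac{G_q}{G_2}\le\frac{4\beta T}{q-2}. \tag{15}
$$

*In particular, no pre-smoother guarantees more than the fraction $4\beta T/(N-2)$ of the unconstrained gain.*

*Proof of Theorem 4:* Include the first $k$ eigenvectors of $\Sigma$ among the vectors in Lemma 2. Then $V(X)\ge\sum_{l\le k}\lambda_lg_l^2$ for independent standard normals $g_l$, and (5) gives the first inequality in (14).

Write $a=\sum_{l\le k}\lambda_l$ and $b=\sum_{l>k}\lambda_l$. Since $\sum_{l>k}\lambda_l^2\le ab$, the middle expression in (14) is at most $4ab+b^2\le4b\operatorname{tr}\Sigma$.

For (15) we may assume that $k=q-2<n$, since otherwise $G_q=0$. Regard $X$ as a stationary Ornstein–Uhlenbeck process observed at the measurement points, and divide $[0,T]$ into $k$ intervals of equal length. Predict each coordinate of $X$ by its conditional expectation given the process at the midpoint of its interval. The prediction lies in a fixed subspace of dimension at most $k$. For each coordinate, the error variance is at most the fraction $1-e^{-\beta T/k}\le\beta T/k$ of the variance.

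Now $b$ is the least mean squared distance from $X$ to a fixed $k$-dimensional subspace. Hence $b\le(\beta T/k)\operatorname{tr}\Sigma$. Combine this with (14) and $G_2\ge(\operatorname{tr}\Sigma)^2$. □

## 6 Discussion

Shrinking the differences between curves and smoothing the curves themselves have different limits. Under the second approach, each additional curve can force one more coordinate of noise to remain in a given dissimilarity. With independent errors and $N<n$, this leaves a worst-case bias of about $N$ in place of $n$, and Theorem 2 shows that asymptotically nothing more need be lost.

The criterion is a worst case over pairs and over signals, and the configurations used in the upper bounds contain widely separated curves. The results do not exclude large gains for particular signals, for a bounded class of signals, or for a loss summed over pairs.

Our constructions use the known variance. The negative results remain valid when the estimator also uses an independent variance estimate, because their proofs are unaffected by an auxiliary variable whose law does not involve $\mu$. The estimator of Theorem 3 searches over subsets, and we do not claim that it is practical.

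Two questions remain open. For dependent errors we have only an upper bound on $G_q$, since Lemma 3 uses $\Sigma=I$. For the triangle inequality with independent errors, we have not determined the limit of $G_3/G_2$ when $(\log N)/n$ tends to a positive constant.

## A Proof of Lemma 1

Fix $\mu$ and a pair, and drop the subscripts. Write $\theta=rv$, with $\|v\|=1$ and $r\ge1$, and let $s^2=v'\Sigma v$. For real $x$, let $P_x$ be the model obtained by adding $x\Sigma v/(2s)$ to $\mu_i$ and subtracting it from $\mu_j$. Then

$$
\frac{dP_x}{dP_0}=\exp(x\xi-x^2/2),\qquad \xi=\frac{v'(\hat\theta-rv)}{s},
$$

and $\xi\sim N(x,1)$ under $P_x$. The true difference is $\theta(x)=rv+x\Sigma v/s$, with

$$
\|\theta(x)\|^2=r^2+2rsx+x^2\|\Sigma v\|^2/s^2 .
$$

Put $\zeta=(\tilde d-r^2)/(2rs)$. By (2), the bound on the excess risk and Minkowski's inequality,

$$
\{E_x(\zeta-x)^2\}^{1/2}\le1+K_0(1+x^2)/r, \tag{16}
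$$

where $K_0$ depends only on $\Sigma$ and $G(\tilde D)$.

Give $x$ the prior $N(0,\tau^2)$, and let $\eta=(1+\tau^2)^{-1}$. Given all the data, $x$ has mean $(1-\eta)\xi$ and variance $1-\eta$. Let $P_\pi$ be the marginal law of the data. Integrating the square of (16) and subtracting the posterior variance gives

$$
E_\pi\{\zeta-(1-\eta)\xi\}^2\le\eta+o(1)
$$

as $r\to\infty$ with $\tau$ fixed, uniformly in $\mu$. Also,

$$
\frac{dP_\pi}{dP_0}=\eta^{1/2}\exp\{(1-\eta)\xi^2/2\}\ge\eta^{1/2}.
$$

It follows that $\{E_0(\zeta-\xi)^2\}^{1/2}\le\eta^{1/4}+\eta+o(1)$. Letting $\tau\to\infty$ shows that $E_0(\zeta-\xi)^2\to0$ uniformly.

The same conclusion holds with $\hat d$ in place of $\tilde d$. Subtracting the two gives $E_0(\tilde d-\hat d)^2/(4r^2s^2)\to0$, and $s^2\le\lambda_1$. □

## B Additional Details for Theorem 2

We prove (11). Write $\delta=\delta(W_C)$. By (10),

$$
|\phi-m|\le\delta\|w\|_1^2+m\big|\|w\|^2-1\big| . \tag{17}
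$$

Since $N<n$, the eighth moment of $\|w\|_1\le\sqrt2+\|g\|_1/n$ is bounded by an absolute constant. Further, $\|w\|^2-1=2u'g/n+\|g\|^2/n^2$ has root mean square at most $3/n$, so the last term of (17) has root mean square at most 3. By the Cauchy–Schwarz inequality, it suffices to show that $E\delta^4\le K\kappa^4$.

The signals span at most $N$ dimensions. Choose an $n\times m$ matrix $\Pi$ with orthonormal columns orthogonal to all of them. Then $Z_0=Z\Pi$ is an $N\times m$ standard normal matrix, independent of $C$, and $Z_0Z_0'\preceq ZZ'$. Hence

$$
H^*=C^{-1}Z_0Z_0'(C^{-1})'
$$

is feasible in (10) for $W=W_C$, and $\delta\le\|H^*-mI\|_{\max}$.

Let $\mathcal E$ be the event $\|\Xi\|_{\rm op}\le4\sqrt n$. By (7), $P(\mathcal E^c)\le e^{-2n}$. Since $\delta\le m$, the complement contributes at most $n^4e^{-2n}$ to $E\delta^4$.

On $\mathcal E$, as $n\ge64$, we have $\|C^{-1}\|_{\rm op}\le2$ and $\|C^{-1}-I\|_{\rm op}\le8/\sqrt n$. The matrix $\Omega=C^{-1}(C^{-1})'$ therefore satisfies

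$$
\|m\Omega-mI\|_{\max}\le24m/\sqrt n\le24\sqrt m .
$$

Given $C$, the entry $H^*_{kl}$ has mean $m\Omega_{kl}$. It is a sum of $m$ independent products of two centered normals, each with variance at most 4. Bernstein's inequality for subexponential variables (Vershynin 2018, sec. 2.8) and a union bound give, on $\mathcal E$ and for $x>0$,

$$
P\{\|H^*-m\Omega\|_{\max}>K(\sqrt{mx}+x)\mid C\}\le2N^2e^{-x}.
$$

Integrating this tail bound shows that the conditional fourth moment of $\|H^*-m\Omega\|_{\max}$ is at most $K(\sqrt{m\log N}+\log N)^4$. Since $m\ge\log N>1$, these bounds give $E\delta^4\le K\kappa^4$. □

## C The Upper Bound in Theorem 3

We may assume that $n\ge2$, since $G_q=0$ when $n=1$. Draw $v_3,\dots,v_N$ independently and uniformly from the unit sphere, independently of $X\sim N(0,I)$. Inequality (5) holds for each realization, so it may be averaged over them.

We bound $V(X)$ by matching pursuit (Mallat and Zhang 1993), using a fresh group of vectors at each step as in sparse regression codes (Venkataramanan, Sarkar and Tatikonda 2014). Form $q-2$ disjoint groups of $M=\lfloor(N-2)/(q-2)\rfloor$ vectors. Start from $r_0=X$, and put

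$$
r_l=r_{l-1}-(v'r_{l-1})v,
$$

where $v$ maximizes $|v'r_{l-1}|$ in group $l$. The vector $X-r_{q-2}$ lies in the span of the selected vectors. Hence

$$
V(X)\ge(1-\rho)\|X\|^2,\qquad \rho=\|r_{q-2}\|^2/\|X\|^2 .
$$

By rotational invariance, $\rho$ is independent of $X$ and is a product of $q-2$ independent copies of $\min_{k\le M}U_k$, where the $U_k$ are independent $\operatorname{Beta}((n-1)/2,1/2)$ variables.

The density of $-\log U_k$ is proportional to $e^{-(n-1)x/2}(1-e^{-x})^{-1/2}$. Its ratio to the density of $g^2/n$, for $g$ standard normal, is proportional to $e^{x/2}\{x/(1-e^{-x})\}^{1/2}$, which is increasing. So $-\log U_k$ is stochastically larger than $g^2/n$. With independent standard normals $g_k$, Jensen's inequality gives

$$
E\min_{k\le M}U_k\le\Big(E\min_{k\le M}e^{-g_k^2}\Big)^{1/n}.
$$

The inner expectation is at most $Ee^{-g^2}=3^{-1/2}$. For a second bound, note that for $x>0$,

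$$
e^{-x}=P(g_1^2+g_2^2>2x)\le2P(g^2>x).
$$

Thus $P(e^{-g^2}\le z)\ge z/2$ on $(0,1)$, and the inner expectation is at most $\int_0^1(1-z/2)^M\,dz\le2/(M+1)$. Using the first bound for $M\le2$ and the second for $M\ge3$, it is always at most $(M+1)^{-1/2}$.

Now $M+1\ge\max(2,N/q)$, so $\log(eN/q)\le\tfrac52\log(M+1)$. Also $q-2\ge q/3$. Therefore

$$
E\rho\le(M+1)^{-(q-2)/(2n)}\le e^{-\omega/15},
$$

and

$$
EV(X)^2\ge E\|X\|^4\,(1-E\rho)^2\ge(n^2+2n)(1-e^{-\omega/15})^2 .
$$

Substituting in (5) gives the upper bound in (12). □
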